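# The Cost of Replacing Fuzzy Rules by Neurons in One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare neural, fuzzy and hybrid networks with one hidden layer as the number $r$ of inputs grows. Our lower bounds allow arbitrary weights and a different, locally bounded activation function in every neuron. Our upper bounds use logistic neurons.

For every fixed uniform error below $1/2$, the minimum of $r$ inputs on the unit cube costs $\exp(\Theta(\sqrt r))$ neurons, and the median costs $\exp(\Theta(r))$. For root mean squared error $\varepsilon$ under the uniform distribution, with $e^{-\sqrt r}\le r\varepsilon\le 1/200$, the minimum costs $r^{\Theta(\log(1/(r\varepsilon)))}$. For a product rule with symmetric, unimodal, Lipschitz memberships, on a cube that amply covers their half-widths, we determine the logarithm of the cost at fixed uniform error up to logarithmic factors. Bell memberships $1/(1+|x|^p)$ have polynomial cost for $1\le p\le2$ and cost $\exp(r^{1/2-1/p+o(1)})$ for fixed $p>2$.

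Conversely, on Lipschitz targets, fuzzy networks with freely chosen memberships match every neural or hybrid network up to an extra error $\eta$. The overhead is polynomial in $r$, $1/\eta$ and the Lipschitz constant.

Keywords: neural networks, fuzzy logic systems, ridge functions, maximum function, approximate degree

**Contents**

1 Introduction · 2 Neural Networks · 3 Fuzzy Logic · 4 The Cost of Minimum Inference · 5 The Cost of Product Inference · 6 Hybrid Networks · 7 Option Pricing · 8 Summary and Conclusion · 9 References

## 1 Introduction

Neural networks and fuzzy logic systems both approximate every continuous function on a cube (Hornik et al. 1989; Wang 1994). Denseness therefore gives no reason to prefer one to the other. What matters is how many hidden units each needs for a given precision.

Stinchcombe (1995) suggested that mixing types of units can improve precision. Wegmann (2000) built networks containing both neural and fuzzy units and compared their metric entropy with that of neural networks. An entropy comparison does not say which functions profit from the mixture, or by how much. We ask directly how many units of one type are needed to replace a unit of the other.

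The answer is asymmetric. At any fixed uniform error below the trivial value $1/2$, the fuzzy conjunction $\min_kx_k$ on $[0,1]^r$ costs $\exp(\Theta(\sqrt r))$ neurons. The cost of a product rule depends on how flat its membership functions are at the top. For symmetric, unimodal, Lipschitz memberships we measure this by one number $R$, and the cost is about $\exp(\sqrt R)$. In the other direction, a neuron costs only polynomially many fuzzy units, provided that the target is Lipschitz, the memberships are free and a small extra error is allowed.

The closest earlier result on the minimum, or equivalently the maximum, is due to Safran, Reichman and Valiant (2024a). They prove polynomial lower bounds for one hidden layer, in mean square, at inverse polynomial accuracy and with exponentially bounded weights. We remove the weight bound, obtain a superpolynomial bound already at error $r^{-2}$, and match it from above. We know of no earlier superpolynomial bound for the maximum at constant uniform error that holds for arbitrary weights and activations.

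Exponential lower bounds for specially constructed targets were proved by Eldan and Shamir (2016) for heavy-tailed inputs, and by Daniely (2017) and Safran et al. (2024b) for bounded weights. The recent preprint *Depth Separation and Sharp Approximation Bounds under Product Distributions* treats an oscillating target. It uses a matrix test to which each neuron contributes rank at most one, whatever its magnitude.

Several ingredients below are borrowed.

- Matrices of partial derivatives are a classical source of rank bounds (see Nisan and Wigderson 1997). Lin et al. (2017) use them for networks that multiply their inputs.
- The exponent $\sqrt r$ comes from approximate degree (Nisan and Szegedy 1994; Paturi 1992). Our passage to it is modelled on Razborov's (2003) bound for set disjointness.
- The exponent $1-2/p$ and comparisons with quadratic growth are familiar from streaming algorithms (Bar-Yossef et al. 2004; Braverman and Ostrovsky 2010).
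- The upper bounds use Barron's (1992, 1993) sampling method.
- Projecting ridge functions onto polynomials is a device of Maiorov (1999).

The main new tool is Lemma 5, which bounds all mixed derivatives of a smoothed network simultaneously over the whole domain.

Section 2 develops the tools for neural networks, and Section 3 introduces fuzzy units. Sections 4 and 5 treat minimum and product inference. Section 6 proves the converse simulation, Section 7 gives two examples from finance, and Section 8 concludes.

## 2 Neural Networks

Throughout, $r\ge2$. Lipschitz constants refer to the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Networks and Their Cost

**Definition 1** *A neural network with $q\ge1$ units is a function*
$$g(x)=\sum_{j=1}^q\Psi_j(w_j\cdot x),$$
*where the $w_j\in\mathbb R^r$ are arbitrary and the $\Psi_j$ are locally bounded Borel functions. It is logistic if it has the form $\beta_0+\sum_{j=1}^q\beta_j\sigma(w_j\cdot x+w_{j0})$, with $\sigma(t)=1/(1+e^{-t})$.*

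*For a continuous $F$ on a cube, $N(F,\varepsilon)$ is the least $q$ for which some network satisfies $\sup|F-g|\le\varepsilon$. The same quantity for logistic networks is $N_\sigma(F,\varepsilon)$.*

Clearly $N\le N_\sigma$. Fixing or rescaling inputs does not increase the number of units.

**Lemma 2** *Let $F$ be continuous, $\sup|F-g|\le\varepsilon$ and $\varepsilon'>\varepsilon$. Then some network with the same number of units and $C^\infty$ activations has error at most $\varepsilon'$.*

**Proof.** Let $Z$ have a smooth density supported in the cube. Replace $g(x)$ by $E\,g((1-\delta)x+\delta Z)$. Every unit remains a function of $w_j\cdot x$ and becomes smooth. For small $\delta$ the error bound follows from the uniform continuity of $F$. ■

In uniform lower bounds we may therefore enlarge $\varepsilon<1/2$ slightly and assume that $g$ is smooth.

### 2.2 Constructing Networks

**Definition 3** *For $f$ on a cube, $\|f\|$ is the infimum of the total variations of the complex measures $\nu$ such that $f(x)=\int e^{i\xi\cdot x}\,d\nu(\xi)$ on the cube.*

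We use four standard facts.

(a) $\|fg\|\le\|f\|\,\|g\|$.

(b) A continuous positive definite $f$ has $\|f\|\le f(0)$, by Bochner's theorem.

(c) Let $W\ge1$. A function of one variable, on an interval of length at most 4, that is bounded by $W$ and $W$-Lipschitz has $\|f\|\le CW$. To see this, extend it to compact support and apply Cauchy–Schwarz and Plancherel.

(d) If a polynomial of degree $D$ is bounded by $M$ on $[-1,1]$, the absolute values of its coefficients sum to at most $3^{D+1}M$. This follows from its Chebyshev expansion.

The next lemma is a form of Barron's theorem.

**Lemma 4** *Let $F$ be $L$-Lipschitz on a cube of side between 1 and 4. Suppose that $\sup|F-f|\le\varepsilon$ and $\|f\|\le B$, where $L,B\ge1$. Then for $0<\eta<1$,*
$$N_\sigma(F,\varepsilon+\eta)\le(2rLB/\eta)^C,$$
*with $C$ absolute.*

**Proof.** Take a representing measure of total variation at most $2B$. Replace $f(x)$ by $E f((1-\delta)x+\delta Z)$, with $Z$ uniform on the cube and $\delta=\eta/(16L)$. This adds at most $\eta/4$ to the error. The weight of the frequency $\xi$ is multiplied by a factor of modulus at most $\min(1,2/(\delta|\xi|_\infty))$. Deleting all frequencies with $|\xi|_\infty>\Omega=16B/(\delta\eta)$ therefore adds at most $\eta/4$.

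The real part of what remains is an expectation of functions $B'\cos(\xi\cdot x+b)$, with $B'\le2B$ and $|\xi|_\infty\le\Omega$. All of them are $2rB\Omega$-Lipschitz. By Hoeffding's inequality and a union bound over a grid, some average of polynomially many of them is uniformly within $\eta/4$ of the expectation. Each cosine is within $\eta/4$ of a staircase made of polynomially many steep logistic units. ■

### 2.3 Mixed Derivatives of a Network

Fix $h>0$ and put
$$\varphi(t)=h^{-1}\cos^2\frac{\pi t}{2h}\quad(|t|\le h),\qquad\lambda=\frac h\pi,\qquad\chi(t)=\lambda\frac{\varphi'(t)}{\varphi(t)}=-\tan\frac{\pi t}{2h}.$$
Extended by zero, $\varphi$ is a $C^1$ probability density. Under this density $\chi$ has mean 0 and variance 1.

Let $y$ have density $\Phi(y)=\prod_k\varphi(y_k)$. For $S\subseteq\{1,\dots,r\}$ write
$$\chi_S(y)=\prod_{k\in S}\chi(y_k),\qquad\partial_S=\prod_{k\in S}\partial_k,\qquad w^S=\prod_{k\in S}w_k.$$
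The $\chi_S$ are orthonormal, and differentiation of the kernel gives
$$\lambda^{|S|}\,\partial_S(g*\Phi)(x)=E\,[g(x-y)\chi_S(y)].\tag{2.1}$$

**Lemma 5** *Let $g$ be a smooth network with $q$ units, and suppose that $|g|\le M$ on $K+[-2h,2h]^r$. Put $G=g*\Phi*\Phi$. There are numbers $\kappa_S\ge0$ with $\sum_S\kappa_S^2\le(r+1)q$ such that*
$$\lambda^{|S|+|T|}\,|\partial_S\partial_TG(x)|\le M\kappa_S\kappa_T\qquad\text{for all }S,T\text{ and all }x\in K.$$

**Proof.** Let $H(x)$ be the symmetric matrix with entries $\lambda^{|S|+|T|}\partial_S\partial_TG(x)$. Let $z$ be an independent copy of $y$. Two applications of (2.1) give
$$H_{S,T}(x)=E[g(x-y-z)\chi_S(y)\chi_T(z)].$$
By Bessel's inequality, the Frobenius norm of $H(x)$ is at most $M$.

Convolution preserves the form of each unit, so $G(x)=\sum_jG_j(w_j\cdot x)$. Hence
$$\partial_S\partial_TG(x)=\sum_jw_j^S\,w_j^T\,G_j^{(|S|+|T|)}(w_j\cdot x).$$
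Every column of $H(x)$ thus lies in the span of the vectors $(w_j^S\,1_{\{|S|=k\}})_S$, where $1\le j\le q$ and $0\le k\le r$. This span does not depend on $x$.

Let $\Pi$ be the orthogonal projection onto it, and put $\kappa_S=|\Pi e_S|$. Since $H=\Pi H\Pi$,
$$|H_{S,T}|=|\langle\Pi e_S,H\,\Pi e_T\rangle|\le M\kappa_S\kappa_T.$$
Finally, $\sum_S\kappa_S^2=\operatorname{tr}\Pi\le(r+1)q$. ■

Only the sum $g$ has to be bounded. The individual units may be huge and cancel one another.

### 2.4 Analytic Continuation

Split $r=mt$ inputs into $m$ blocks of size $t$. For each block $i$, let $Q_i^0,Q_i^1$ be probability measures on a compact convex set $K_i\subset\mathbb R^t$. We assume that **they have the same mean**, and that every coordinate has variance at most $\Gamma$ under both. Define the multiaffine polynomial
$$p(s_1,\dots,s_m)=\int G\;d\bigotimes_{i=1}^m\big((1-s_i)Q_i^0+s_iQ_i^1\big).\tag{2.2}$$
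For $s\in[0,1]^m$, this is the expectation of $g$ at a random point. The blocks are drawn independently from the mixtures, and then each coordinate is moved independently by at most $2h$.

**Lemma 6** *Let $g$ be as in Lemma 5, with $K=\prod_iK_i$, and put $\rho=\lambda^2/(t\Gamma)$. If every $s_i\in\mathbb C$ is within distance $\rho$ of $[0,1]$, then $|p(s)|\le M(r+1)q$.*

**Proof.** Apply Taylor's formula with integral remainder about the common mean in block $i$. The constant and linear terms cancel, so for smooth $f$,
$$\int f\,d(Q_i^1-Q_i^0)=\sum_{a,b=1}^t\int\partial_a\partial_bf\;d\nu_{i,a,b}.$$
Here the $\nu_{i,a,b}$ are signed measures on $K_i$. By Cauchy–Schwarz each has total variation at most $\frac12(\Gamma+\Gamma)=\Gamma$.

Write $s_i=s_i'+\tau_i$ with $s_i'\in[0,1]$ and $|\tau_i|\le\rho$. The $i$-th factor of (2.2) is a probability measure plus $\tau_i(Q_i^1-Q_i^0)$. Expand the product, and let $A$ be the set of blocks in which the second summand is chosen. Let $\mathcal S_A$ be the family of the $t^{|A|}$ sets that contain exactly one coordinate from each block of $A$ and no others.

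By Lemma 5 and Cauchy–Schwarz, the term indexed by $A$ has modulus at most
$$\Big(\frac{\rho\Gamma}{\lambda^2}\Big)^{|A|}M\sum_{S,T\in\mathcal S_A}\kappa_S\kappa_T=M\,t^{-|A|}\Big(\sum_{S\in\mathcal S_A}\kappa_S\Big)^2\le M\sum_{S\in\mathcal S_A}\kappa_S^2.$$
The families $\mathcal S_A$ are disjoint. Summing over $A$ proves the claim. ■

**Corollary 7** *In the setting of Lemma 6, put $P(s)=p(s,\dots,s)$. Suppose that $|P(s_0)-P(0)|\ge3\gamma$ for some $s_0\in(0,1]$, where $0<\gamma\le M$. Then*
$$q\ge\frac{\exp(c/\sqrt{s_0})}{Cr},$$
*where $c,C$ depend only on $\gamma,M,\rho$.*

**Proof.** We may assume that $\rho\le1$. Put $B=M(r+1)q$ and $D=\lceil\log_2(B/\gamma)\rceil\ge1$. Since $|P|\le B$ on the disc $|s|\le\rho$, the Taylor polynomial $P_D$ of degree $D$ is within $B2^{-D}\le\gamma$ of $P$ on $[0,\rho/2]$. Thus $|P_D|\le2M$ there, and Markov's inequality gives $|P_D'|\le8MD^2/\rho$.

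If $s_0\le\rho/2$, then $2\gamma\le8MD^2s_0/\rho$, that is,
$$D^2\ge\frac{\gamma\rho}{4Ms_0}.$$
If $s_0>\rho/2$, the same inequality holds because $D\ge1$. Solving for $q$ gives the result. ■

## 3 Fuzzy Logic

### 3.1 Fuzzy Units

A fuzzy rule combines its antecedents by taking their minimum or their product. For minimum inference we take the membership grades themselves as inputs, so the rule is $\min_kx_k$ on $[0,1]^r$.

**Definition 8** *A fuzzy unit is a function $\beta\prod_{k=1}^r\mu_k(x_k)$, with $\beta\in\mathbb R$ and continuous memberships $\mu_k$ taking values in $[0,1]$. A fuzzy network is a sum of fuzzy units. A hybrid network is a sum of neural and fuzzy units.*

The networks of Wegmann (2000) are the hybrid networks in which all activations and memberships are logistic.

### 3.2 The Flatness of a Rule

**Definition 9** *Let $W\ge1$. A membership function $\mu$ is admissible if it is even, $W$-Lipschitz and nonincreasing on $[0,\infty)$, with $\mu(0)=1$ and $\mu(1)\le1/2$.*

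*For admissible $\mu_1,\dots,\mu_r$ put $u_k=1-\mu_k$, $\omega_k(0)=0$ and*
$$\omega_k(a)=\max_{a\le b\le1}\frac{a^2}{b^2}\,u_k(b)\qquad(0<a\le1).$$
*The flatness of the rule $\prod_k\mu_k(x_k)$ is*
$$R=\sup\Big\{\sum_k\omega_k(a_k):\ a\in[0,1]^r,\ \sum_ku_k(a_k)\le1\Big\}.$$

We have $u_k\le\omega_k\le1$ on $[0,1]$. The choice $a=(1,0,\dots,0)$ shows that $R\ge1/2$, and clearly $R\le r$.

**Example 10** *Let all $\mu_k$ equal one fixed function.*

- *For the Gaussian $e^{-x^2}$, the triangle $(1-|x|)_+$ and the bell $1/(1+|x|^p)$ with $1\le p\le2$, we have $\omega\asymp u$. Hence $R\asymp1$.*
- *For the bell with $p>2$, we have $u(a)\asymp a^p$ and $\omega(a)\asymp a^2$. Hölder's inequality gives $R\asymp r^{1-2/p}$.*
- *For an admissible trapezoid equal to 1 on $[-a_0,a_0]$, with $a_0>0$, the choice $a_k=a_0$ gives $R\asymp r$.*

## 4 The Cost of Minimum Inference

### 4.1 Uniform Error

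Let $x_{(\ell)}$ be the $\ell$-th largest coordinate of $x\in[0,1]^r$. It is the fuzzy truth value of the statement that at least $\ell$ antecedents hold. The minimum, the maximum and the median are special cases.

Let $\mathrm{Th}_\ell$ be the Boolean function that equals 1 when at least $\ell$ of its $n$ bits equal 1. We use Paturi's (1992) theorem in the following form. For every fixed error in $(0,1/2)$, the least degree of a real polynomial approximating $\mathrm{Th}_\ell$ on $\{0,1\}^n$ within that error is $\Theta(\sqrt{\ell(n-\ell+1)})$. Paturi treats error $1/3$, and other errors follow by composition with a fixed polynomial.

**Theorem 11** *Fix $0<\varepsilon<1/2$. There are $c,C,r_0$, depending only on $\varepsilon$, such that for $r\ge r_0$ and $1\le\ell\le r$, on $[0,1]^r$,*
$$\exp\big(c\sqrt{\ell(r-\ell+1)}\big)\le N(x_{(\ell)},\varepsilon)\le N_\sigma(x_{(\ell)},\varepsilon)\le\exp\big(C\sqrt{\ell(r-\ell+1)}\big).$$

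**Proof.** *Lower bound.* The symmetry $x\mapsto1-x$ lets us assume $\ell\le(r+1)/2$. Let $g$ be a smooth network with $q$ units and error $\varepsilon$, so that $|g|\le2$. Put
$$\gamma=\frac{1-2\varepsilon}5,\quad t=\lceil2/\gamma\rceil,\quad h=\frac\gamma8,\quad m=\Big\lfloor\frac r{2t}\Big\rfloor,\quad\ell'=\min(\ell,\lceil m/2\rceil).$$
Keep $mt$ inputs free. At least $r/2$ others remain. Set $\ell-\ell'$ of them to 1 and the rest to 0. The target becomes the $\ell'$-th largest free input.

In each block take $K_i=[2h,1-2h]^t$. Let $Q_i^1$ be uniform on the $t$ points with one coordinate equal to $1-2h$ and all others equal to $2h$. Let $Q_i^0$ be the point mass at the mean of $Q_i^1$. We may take $\Gamma=1$.

After the displacement by at most $2h$, a block drawn from $Q_i^0$ has all coordinates at most $4h+1/t\le\gamma$. A block drawn from $Q_i^1$ has one coordinate at least $1-\gamma$ and all others at most $\gamma$. Therefore
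$$|p(z)-\mathrm{Th}_{\ell'}(z)|\le\varepsilon+\gamma\qquad(z\in\{0,1\}^m).$$

Let $\psi$ map the unit disc conformally onto the open $\rho$-neighborhood of $[-1,1]$, with $\psi(0)=0$. Put $\zeta_0=\psi^{-1}(1)$. The number $|\zeta_0|<1$ depends only on $\varepsilon$. For $z\in\{0,1\}^m$ expand
$$p\big(\tfrac12+\psi(\zeta)(z-\tfrac12)\big)=\sum_{n\ge0}a_n(z)\zeta^n.$$
Lemma 6 and Cauchy's estimate give $|a_n(z)|\le B:=2(r+1)q$. Since $\psi(0)=0$, the coefficient $a_n$ is a polynomial in $z$ of degree at most $n$.

At $\zeta_0$ the series sums to $p(z)$. Truncation at degree $D$ costs at most $B|\zeta_0|^{D+1}/(1-|\zeta_0|)$, which is at most $\gamma$ for some $D\le C\log B$. The real part of the truncated sum then approximates $\mathrm{Th}_{\ell'}$ within $\varepsilon+2\gamma<1/2$. Paturi's theorem gives
$$\log B\ge c\sqrt{\ell'm}\ge c\sqrt{\ell r}.$$
For large $r$, the factor $2(r+1)$ in $B$ is absorbed.

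*Upper bound.* Put $\eta=\varepsilon/3$, and extend $\mathrm{Th}_\ell$ multilinearly to $[0,1]^r$. Take a polynomial of degree $D\le C\sqrt{\ell(r-\ell+1)}$ that is within $\eta$ of it on $\{0,1\}^r$. Make this polynomial multilinear and average it over permutations. The resulting polynomial $P$ is within $\eta$ of $\mathrm{Th}_\ell$ on all of $[0,1]^r$.

With $e_k$ the elementary symmetric polynomials, write
$$P(u)=\sum_{k\le D}c_k\binom rk^{-1}e_k(2u_1-1,\dots,2u_r-1).$$
On the diagonal, $\sum_kc_k\theta^k$ is bounded by 2 for $|\theta|\le1$. Fact (d) gives $\sum_k|c_k|\le2\cdot3^{D+1}$. Thus, for any function $u$ of one variable with $\|u\|\le B_0$ and $B_0\ge1$,
$$\|P(u(x_1),\dots,u(x_r))\|\le6(9B_0)^D.\tag{4.1}$$

Let $J=\lceil1/\eta\rceil$. Let $u_j$ be the ramp that rises from 0 at $(j-1)/J$ to 1 at $j/J$. Then $\mathrm{Th}_\ell(u_j(x_1),\dots,u_j(x_r))$ lies in $[0,1]$. It equals 1 if $x_{(\ell)}\ge j/J$, and 0 if $x_{(\ell)}\le(j-1)/J$. Its average over $j=1,\dots,J$ is therefore within $\eta$ of $x_{(\ell)}$.

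Replace $\mathrm{Th}_\ell$ by $P$. By (4.1) and fact (c), we obtain a function of norm at most $e^{CD}$ within $2\eta$ of $x_{(\ell)}$. Since $x_{(\ell)}$ is 1-Lipschitz, Lemma 4 completes the proof. ■

The constant $1/2$ has error $1/2$. So $\exp(o(\sqrt r))$ neurons cannot improve on a constant by any fixed margin. By contrast, the case $\ell=r$ of the last step approximates the minimum within $\varepsilon$ by only $\lceil1/\varepsilon\rceil$ fuzzy units.

### 4.2 Mean Squared Error

Write $\|\cdot\|_2$ for the $L^2$ norm under the uniform distribution on $[0,1]^r$.

**Theorem 12** *Let $F(x)=\min_kx_k$.*

*α) If $1\le k\le r$, every network $g$ with at most $\frac12\binom rk$ units satisfies $\|F-g\|_2\ge26^{-k}/(6r)$.*

*β) If $e^{-\sqrt r}\le r\varepsilon\le1/200$, the least number of units that achieves $\|F-g\|_2\le\varepsilon$ is $r^{\Theta(\log(1/(r\varepsilon)))}$. This holds for general and for logistic networks, with absolute constants.*

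**Proof.** α) By density in $L^2$ we may assume that the activations are polynomials. Put $h=k/(8r)$. For $x\in[h,1-h]^r$ define
$$v_f(x)=\big(E[f(x-y)\chi_S(y)]\big)_{|S|=k}.$$
Bessel's inequality gives $|v_f(x)|^2\le Ef(x-y)^2$. By (2.1), $v_g(x)$ always lies in the span $\mathcal U$ of the $q$ vectors $(w_j^S)_{|S|=k}$.

Fix a set $T$ with $|T|=k$. Put $x_i=h$ for $i\in T$, and draw the other $x_i$ independently and uniformly from $[3h,1-h]$. The point $x-y$ has density at most $h^{-k}(1-4h)^{-r}$. It lies in the cell $A_T$ in which the coordinates below $2h$ are exactly those in $T$.

On $A_T$ the function $F$ depends only on the coordinates in $T$. Every $S\ne T$ contains another coordinate, and $\chi$ has mean zero. Hence $v_F(x)=d\,e_T$ for some number $d$. Writing the minimum as the integral of a product of indicators, and using Hölder's inequality, we get
$$d=\int_0^{2h}\big(\lambda\varphi(h-\tau)\big)^k\,d\tau\ge\lambda^k(2h)^{1-k}=2h(2\pi)^{-k}.$$
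It follows that
$$d^2\operatorname{dist}(e_T,\mathcal U)^2\le E|v_{F-g}(x)|^2\le h^{-k}(1-4h)^{-r}\int_{A_T}(F-g)^2.$$

The cells are disjoint, and $\sum_T\operatorname{dist}(e_T,\mathcal U)^2=\binom rk-\dim\mathcal U\ge\frac12\binom rk$. Also $\binom rkh^k\ge8^{-k}$ and $(1-4h)^r\ge2^{-k}$. Summing over $T$ gives
$$\|F-g\|_2^2\ge2h^2(8\pi)^{-2k},$$
which implies α).

β) For the lower bound take the largest $k$ with $26^{-k}/(6r)>\varepsilon$. Then $k\asymp\log(1/(r\varepsilon))$ and $1\le k\le\sqrt r$. So $\frac12\binom rk\ge\frac12r^{k/2}\ge r^{k/4}$, because the hypothesis forces $r\ge16$.

For the upper bound put $\delta=\varepsilon/3$. Let $u_\tau$ be the ramp from 0 at $\tau$ to 1 at $\tau+\delta$. The function $\int_0^1\prod_iu_\tau(x_i)\,d\tau$ is uniformly within $\delta$ of $F$. The mean $a=a_\tau$ of $u_\tau$ is at most $1-\tau$, and its variance is at most $a(1-a)$.

In the orthogonal expansion
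$$\prod_iu_\tau(x_i)=\sum_Sa^{r-|S|}\prod_{i\in S}(u_\tau(x_i)-a),$$
the terms with $|S|>k$ have total squared norm at most
$$a^r\Pr[\mathrm{Bin}(r,1-a)>k]\le a^r\Big(1+\frac{1-a}2\Big)^r(2/3)^k\le e^{-r\tau/2}(2/3)^k.$$
Delete these terms, integrate over $\tau$, and call the result $f$. The additional $L^2$ error is at most $(4/r)(2/3)^{k/2}$. This is at most $\delta$ for a suitable $k=O(\log(1/(r\varepsilon)))$.

Each ramp extends to a trapezoid whose Fourier transform is $O(\min(1,|\xi|^{-1},\delta^{-1}\xi^{-2}))$. Thus $\|u_\tau\|\le C\log(1/\delta)\le Cr$. Both $\|f\|$ and the Lipschitz constant of $f$ are therefore $r^{O(k)}$, as is $1/\delta$. Apply Lemma 4 to $f$ with $\eta=\delta$. ■

In particular, error $r^{-2}$ costs $\exp(\Theta(\log^2r))$ neurons.

## 5 The Cost of Product Inference

### 5.1 Symmetric Membership Functions

**Theorem 13** *Fix $0<\varepsilon<1/2$. Let $F(x)=\prod_k\mu_k(x_k)$ on $[-2,2]^r$, where the $\mu_k$ are admissible with Lipschitz constant $W$ and the rule has flatness $R$. Then, with $c,C$ depending only on $\varepsilon$,*
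$$\frac{\exp(c\sqrt R)}{Cr}\le N(F,\varepsilon)\le N_\sigma(F,\varepsilon)\le\exp\big(C\sqrt R\,\log^{3/2}(2rW)\big).$$

**Proof.** Both parts use a packing fact. Numbers in $[0,\gamma]$ with sum $U$ can be split into at most $2U/\gamma+1$ groups, each with sum at most $\gamma$. Indeed, merge groups for as long as possible. Then all groups but at most one have sum above $\gamma/2$.

*Lower bound.* Let $g$ be a smooth network with error $\varepsilon$, and put $\gamma=(1-2\varepsilon)/5$. We may assume that $R$ exceeds a constant depending on $\varepsilon$.

Choose $a$ as in Definition 9 with $\sum_k\omega_k(a_k)\ge R/2$. Discard the indices with $a_k=0$. Discard also the at most $1/\gamma$ indices with $u_k(a_k)>\gamma$. Packing the others gives a set $A$ with
$$\sum_{k\in A}u_k(a_k)\le\gamma,\qquad\Sigma:=\sum_{k\in A}\omega_k(a_k)\ge cR.$$
Set the inputs outside $A$ to zero. For $k\in A$, let $b_k$ attain the maximum that defines $\omega_k(a_k)$.

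Work in the variables $x_k/a_k$, with $t=1$ and $h=1/4$. Put $\pi_k=a_k^2/b_k^2$, $\beta_k=b_k/a_k+1/2$ and $K_k=[-\beta_k,\beta_k]$. Take
$$Q_k^0=\delta_0,\qquad Q_k^1=(1-\pi_k)\delta_0+\tfrac12\pi_k(\delta_{\beta_k}+\delta_{-\beta_k}).$$
Both measures have mean zero, and $\pi_k\beta_k^2\le9/4$. So $\rho$ is an absolute constant. All displaced points satisfy $|x_k|\le b_k+a_k\le2$, so we may take $M=2$.

At $s=0$ we have $|x_k|\le a_k$ for all $k\in A$. Thus $F\ge1-\gamma$ and $P(0)\ge1-\gamma-\varepsilon$.

For general $s$, the event $|x_k|\ge b_k$ has probability at least $s\pi_k$. By independence,
$$EF\le\prod_{k\in A}\big(1-s\pi_ku_k(b_k)\big)\le e^{-s\Sigma}.$$
At $s_0=\log(1/\gamma)/\Sigma\le C/R$ this gives $P(s_0)\le\gamma+\varepsilon$. Hence $P(0)-P(s_0)\ge3\gamma$, and Corollary 7 applies.

*Upper bound.* Put $\eta=\varepsilon/4$, $J=\lceil\log_2(rW)\rceil$, $b_j=2^{-j}$ and $\Lambda=(J+1)R\ge1$. Define
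$$v_k(x)=\sum_{j=0}^Ju_k(b_j)\big(1-e^{-x^2/b_j^2}\big),\qquad V=\sum_kv_k(x_k),\qquad U=\sum_ku_k(x_k).$$
We claim that
$$U\le5V+1,\qquad V\le\Lambda(2U+1).\tag{5.1}$$

For the first inequality we show $u_k\le5v_k+1/r$. If $|x|\le b_J$, then $u_k(x)\le Wb_J\le1/r$. If $b_{j+1}\le|x|\le b_j$, use the $j$-th term and $1-e^{-1/4}>1/5$. If $|x|\ge1$, use the term $j=0$ and $u_k(1)\ge1/2$.

For the second inequality put $a_k=\min(|x_k|,1)$. Every term of $v_k(x_k)$ is at most $\omega_k(a_k)$. Pack the indices into at most $2U+1$ groups with $\sum u_k(a_k)\le1$. In each group the sum of the $\omega_k(a_k)$ is at most $R$. This proves (5.1).

Now put
$$Z=-\sum_k\log\max(\mu_k(x_k),\eta).$$
Then $|F-e^{-Z}|\le\eta$ and $U\le Z\le U/\eta$. Fact (c) gives $\|Z\|\le CrW$.

Let $\alpha=\eta^3/(6\Lambda)$ and $H=e^{-\alpha V}$. The function $H$ is a product of factors $\exp(-\theta(1-e^{-x_k^2/b^2}))$ with $\theta\ge0$. Each factor has norm at most $e^{-\theta}e^{\theta}=1$, so $\|H\|\le1$. We next show that
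$$|He^{-ZH}-e^{-Z}|\le\eta.\tag{5.2}$$
If $Z\le1/\eta$, then (5.1) gives $1-H\le3\alpha\Lambda/\eta$. The left side of (5.2) is then at most $(1+Z)(1-H)\le6\alpha\Lambda/\eta^2=\eta$. If $Z>1/\eta$, both terms lie in $[0,1/Z]$. This proves (5.2).

The purpose of $H$ is to shorten the range of the exponent. By (5.1),
$$0\le ZH\le\eta^{-1}(5V+1)e^{-\alpha V}\le C\Lambda.$$
For fixed $\eta$ and $b\ge1$, the function $e^{-y}$ is within $\eta$ on $[0,b]$ of a polynomial of degree $O(\sqrt b)$ (Sachdeva and Vishnoi 2014). Let $P$ be such a polynomial for $b=C\Lambda$, of degree $D\le C\sqrt\Lambda$.

Then $H\,P(ZH)$ is within $3\eta$ of $F$. Apply fact (d) to $P((1+\theta)/2)$ and substitute $\theta=2ZH-1$. This gives $\|H\,P(ZH)\|\le(CrW)^{D+1}$. Since $F$ is $rW$-Lipschitz, Lemma 4 yields
$$\log N_\sigma(F,\varepsilon)\le C\sqrt\Lambda\,\log(2rW),$$
which is the asserted bound. ■

By Example 10, a rule made of bells with fixed $p>2$ costs $\exp(r^{1/2-1/p+o(1)})$ neurons. A rule made of fixed trapezoids costs $\exp(r^{1/2+o(1)})$.

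Gaussians, triangles and bells with $1\le p\le2$ are positive definite. For them, fact (b) and Lemma 4 give polynomial cost directly, as Barron (1993) observed for positive definite functions. Among the bells, the transition is therefore exactly at $p=2$.

### 5.2 Sigmoidal Membership Functions

**Corollary 14** *Fix $0<\varepsilon<1/2$. Let $\mu:[-1,1]\to[0,1]$ be $W$-Lipschitz, with $W\ge1$. Suppose that $\mu\ge1-r^{-2}$ on $[1/4,1]$ and $\mu\le1/2$ on $[-1,-1/4]$. For $r\ge r_0(\varepsilon)$, the rule $F=\prod_k\mu(x_k)$ on $[-1,1]^r$ satisfies*
$$\exp(c\sqrt r)\le N(F,\varepsilon)\le N_\sigma(F,\varepsilon)\le\exp\big(C\sqrt r\,\log(2W)\big),$$
*with $c,C$ depending only on $\varepsilon$.*

**Proof.** Put $\gamma=(1-2\varepsilon)/5$, $t=1$, $h=1/8$ and $K_k=[-1/2,3/4]$. Take
$$Q_k^0=\delta_{1/2},\qquad Q_k^1=\tfrac15\delta_{-1/2}+\tfrac45\delta_{3/4}.$$
Both measures have mean $1/2$. At $s=0$ we have $F\ge1-1/r\ge1-\gamma$. For general $s$ we have $EF\le(1-s/10)^r$. Apply Corollary 7 with $s_0=10\log(1/\gamma)/r$.

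For the upper bound, use (4.1) with $\ell=r$ and $u=\mu$, followed by fact (c) and Lemma 4. ■

This covers Wegmann's logistic fuzzy unit $\prod_k\sigma(wx_k)$ whenever $w\ge8\log r$. At $w=8\log r$, the logarithm of its cost lies between $c\sqrt r$ and $C\sqrt r\log\log r$.

## 6 Hybrid Networks

### 6.1 Replacing Neurons by Fuzzy Units

**Theorem 15** *Let $F$ be $L$-Lipschitz on $[0,1]^r$. Let $g$ be a hybrid network with $q$ units and $\sup|F-g|\le\varepsilon$. For $0<\eta\le L$, there is a fuzzy network with at most $9(rL/\eta)^2q$ units whose uniform error is at most $\varepsilon+\eta$.*

**Proof.** Put $\delta=\eta/(4L)$ and $D=\lfloor4rL^2/\eta^2\rfloor$. Let $\mathcal F_D$ be the Fejér kernel of degree $D$ and period 1. Define
$$(\mathcal T_1f)(x)=\int_0^1\mathcal F_D\big(\delta+(1-2\delta)x-y\big)f(y)\,dy,$$
and let $\mathcal T$ apply $\mathcal T_1$ in every coordinate. This operator is positive and fixes constants, so it does not increase the uniform norm.

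Since $\mathcal F_D(\tau)\le1/(4(D+1)\tau^2)$ for $|\tau|\le1/2$, the kernel has mass at most $1/(2(D+1)\delta)$ outside $[-\delta,\delta]$ in one period. The oscillation of $F$ is at most $L$. Hence
$$|\mathcal TF-F|\le2L\delta+\frac{Lr}{2(D+1)\delta}\le\eta.$$
Thus $\mathcal Tg$ is within $\varepsilon+\eta$ of $F$. The image of a fuzzy unit is a fuzzy unit. It remains to show that the image of a neuron $\Psi(w\cdot x)$ is a sum of at most $2Dr+1\le9(rL/\eta)^2$ fuzzy units.

For real $a\neq0$ and integer $j$,
$$\int_0^1e^{ay}e^{-2\pi ijy}\,dy=\frac{e^a-1}{a-2\pi ij}.$$
Put these fractions over a common denominator for $|j|\le D$. Then $\mathcal T_1e^{a\,\cdot}$ is a scalar depending only on $a$, multiplied by a polynomial in $a$ of degree at most $2D$ whose coefficients are functions of $x$. By continuity this also holds at $a=0$. Multiplying over the coordinates gives
$$\mathcal Te^{\theta\,w\cdot x}=\prod_k\big(\mathcal T_1e^{\theta w_k\,\cdot}\big)(x_k)=c_w(\theta)\sum_{n=0}^{2Dr}\theta^nf_n(x),$$
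where the $f_n$ do not depend on $\theta$.

These functions, for real $\theta$, therefore span a space of dimension at most $2Dr+1$. Choose a basis from among them. Each basis element is a product of positive continuous functions of one variable, and hence a fuzzy unit.

Linear combinations of the $e^{\theta\,w\cdot x}$ approximate $\Psi(w\cdot x)$ in $L^1$ of the cube. The operator $\mathcal T$ is continuous on $L^1$, and finite-dimensional spaces are closed. So the image of the neuron lies in the same span. ■

### 6.2 The Limits of Mixing

Wegmann places both types of units inside the class of $\Sigma\Pi$ networks, whose units are products of neurons. Hybrid networks can be superpolynomially less efficient than this class.

**Corollary 16** *Let $r=2m$ be sufficiently large, and put $w=4\log m$. Every hybrid network that is uniformly within $1/4$ of the single $\Sigma\Pi$ unit*
$$F(x,y)=\prod_{k=1}^m\sigma\big(w(\tfrac32-x_k-y_k)\big)$$
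*on $[0,1]^{2m}$ has at least $\exp(c\sqrt r)$ units.*

**Proof.** On Boolean inputs, $F$ is within $1/m$ of the indicator that the sets $x$ and $y$ are disjoint. It is $mw$-Lipschitz. Theorem 15, with $\eta=1/24$, turns a hybrid network with $q$ units into a fuzzy network with $q\,m^{O(1)}$ units. For $m\ge24$, this network is within $1/3$ of the disjointness matrix in every entry.

Each fuzzy unit has rank at most one as a matrix in $(x,y)$. Every real matrix within $1/3$ of the disjointness matrix has rank $2^{\Omega(\sqrt m)}$ (Razborov 2003; Sherstov 2011). ■

## 7 Option Pricing

Both kinds of conjunction occur in claims on several assets.

A call on the best of $r$ assets, with strike $X$, pays $(\max_kS_k-X)_+$. On $[X,2X]^r$ this is $X$ times the maximum of $r$ numbers in $[0,1]$. By Theorem 11, approximating the payoff uniformly within $0.49X$ takes $\exp(\Theta(\sqrt r))$ neurons in one hidden layer.

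Next take independent Black–Scholes assets with common volatility $v$, and a claim that pays 1 at maturity $\tau$ if every asset finishes above its strike. Its undiscounted price is the single fuzzy unit
$$\prod_k\mathcal N\big(x_k/(v\sqrt\tau)\big).$$
Here $\mathcal N$ is the normal distribution function and $x_k$ is the drift-adjusted log-moneyness. If $v\sqrt\tau\le1/(8\sqrt{\log r})$, Corollary 14 applies on $[-1,1]^r$. For large $r$, any fixed uniform error below $1/2$ then requires $\exp(c\sqrt r)$ neurons.

## 8 Summary and Conclusion

Adding fuzzy units to a neural network can save a factor $\exp(\Theta(\sqrt r))$ at fixed uniform error, and no choice of weights or activations removes this gap. Adding neurons to a fuzzy network with free memberships saves at most a polynomial factor on Lipschitz targets, up to a small change in the error. For the symmetric product rules of Definition 9, the neural cost is governed by the flatness $R$.

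The results have three limitations.

- The two bounds of Theorem 13 differ by a factor $\log^{3/2}(2rW)$ in the exponent, and the lower bound loses a factor $r$.
- Theorem 15 uses trigonometric memberships and unrestricted output weights. We make no such claim for logistic memberships or bounded weights.
- All results concern the existence of networks, not their estimation from data.
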